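# A Short Proof that the Strong and Semantic Secrecy Capacities of Arbitrarily Varying Wiretap Channels Coincide

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boche, Cai, Chen and Geitz showed that an arbitrarily varying wiretap channel (AVWC) has the same capacity under average error and strong secrecy as under maximal error and semantic secrecy, with leakage measured by mutual information. Their theorem extends to general AVWCs (GAVWCs) with sub-double-exponentially many channels, under a condition on the smallest positive transition probability. We give a short proof. The messages of a given code are written in an array, each row is rotated at random, and the columns become the new messages. One application of Hoeffding's inequality controls both error and leakage. The condition on the transition probabilities is not needed, and the same argument gives the sharp bound on the capacity gap for double-exponential families.

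**Index Terms.** Arbitrarily varying wiretap channel, strong secrecy, semantic secrecy, maximal error.

## I. Introduction

This paper concerns the cost, in rate, of protecting every message distribution rather than only the uniform one when a jammer selects the channel. By the main theorem of Boche, Cai, Chen and Geitz [1, Theorem 1], the cost is zero for AVWCs and for a large class of GAVWCs. Our aim is to prove this theorem as simply as possible.

### A. Literature Review

For a single wiretap channel, one passes from average to worst-case guarantees by deleting bad messages [2, Lemma 1], [3, Appendix B]. Against a jammer this is not enough, since every message may be bad for some channel. Goldfeld, Cuff and Permuter [4] obtained semantically secure codes for AVWCs with common randomness directly, by soft covering. The strong secrecy capacity of the AVWC was determined in multi-letter form by Wiese, Nötzel and Boche [5], [6].

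Without an eavesdropper, Ahlswede [7] showed that randomized encoding removes the difference between average and maximal error. His elimination technique samples a few members of a random code and lets the sender announce which one is in use. Another method represents each new message by a random group of old ones. Guruswami and Li used it for oblivious deletions [8, Appendix A]. The proof in [1] is of this second kind, and averages over each group both the error and a divergence that bounds the leakage.

We keep that plan from [1] and change how the groups are made. Our construction is Ahlswede's sampling applied to the familiar random shift of the message, with the index of the sample carried inside the old message. Random rearrangements of message arrays have also been used to compare error criteria in multi-user problems; see [9] and the problems of [10, Ch. 8].

### B. Connections to Cryptography

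As in [1, Theorem 1], semantic secrecy here means the *mutual-information security* of Bellare, Tessaro and Vardy [11]: the leakage is small for every message distribution. It implies their cryptographic notions of semantic and distinguishing security, so our codes satisfy those as well. Section IV-B comments on the reverse implication.

### C. Main Contributions

We prove [1, Theorem 1] with the following simplifications.

- Our groups are disjoint and of equal size by construction. There are no overlaps to estimate or delete, and no induction over groups.
- One tail estimate handles error and leakage together.
- A one-line bound on the divergence removes the hypothesis on the transition probabilities.

The equality of the capacities is proved in Appendices A and B from Hoeffding's inequality and elementary properties of mutual information. As in [1], the explicit value of the strong secrecy capacity of an AVWC is quoted from [5], [6]. It plays no part in proving the equality.

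## II. Definitions

All alphabets are finite, $\log$ has base 2, and $[K]=\{1,\dots,K\}$.

A *GAVWC* specifies, for each block length $n$, a nonempty set $\mathcal W_n$ of main channels $\mathcal X_n\to\mathcal Y_n$ and a nonempty set $\mathcal V_n$ of wiretap channels $\mathcal X_n\to\mathcal Z_n$. No memorylessness is assumed. An *AVWC* is given by channels $W_s,V_s$ indexed by a finite state set $\mathcal S$. In that case $\mathcal W_n$ and $\mathcal V_n$ consist of the products $W_{s_1}\otimes\dots\otimes W_{s_n}$ and $V_{s_1}\otimes\dots\otimes V_{s_n}$.

**Definition 1.** A *code* $\mathcal C$ of length $n$ consists of a set $\mathcal U$ of $M$ messages, a stochastic encoder $\Phi$ from $\mathcal U$ to $\mathcal X_n$, and a decoder $\psi:\mathcal Y_n\to\mathcal U$. Its rate is $\frac1n\log M$.

Let $e_W(u)$ be the error probability of message $u$ over $W$, and let $\mathbf Z$ be the output of $V$ when a random message $U$ is sent. Put

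$$
\begin{aligned}
\bar e(\mathcal C,W)&=\frac1M\sum_u e_W(u), & e_{\max}(\mathcal C,W)&=\max_u e_W(u),\\
\bar L(\mathcal C,V)&=I(U;\mathbf Z)\ \text{ for uniform }U,\qquad & L_{\max}(\mathcal C,V)&=\max_{P_U}I(U;\mathbf Z).
\end{aligned}
$$

**Definition 2.** The capacity $C_{a\text{-}str}$ is the supremum of all $R\ge0$ with the following property. For every $\eta>0$ and all large $n$, some code of length $n$ and rate at least $R-\eta$ satisfies $\bar e(\mathcal C,W)\le\eta$ and $\bar L(\mathcal C,V)\le\eta$ for all $W\in\mathcal W_n$ and $V\in\mathcal V_n$. The capacity $C_{m\text{-}mis}$ is defined in the same way with $e_{\max}$ and $L_{\max}$.

With *common randomness*, the users employ a member $\mathcal C_G$ of a finite family of codes with a common message set. The index $G$ is independent of the message, hidden from the jammer, and known to the eavesdropper [5, Definition 3]. The error $e_W(u)$ is then averaged over $G$, and $I(U;\mathbf Z)$ is replaced by $I(U;\mathbf Z\mid G)$.

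**Definition 3.** The main channel of an AVWC is *symmetrizable* if some stochastic matrix $T$ satisfies

$$\sum_sW_s(y|x)T(s|x')=\sum_sW_s(y|x')T(s|x)\qquad\text{for all }x,x',y.$$

Following [1], we assign a leakage to each message. Let $P_{V,u}$ be the law of $\mathbf Z$ when $u$ is sent, and put

$$Q_V=\frac1M\sum_uP_{V,u},\qquad D_V(u)=D(P_{V,u}\|Q_V).$$

The average of $D_V$ over all messages is $\bar L(\mathcal C,V)$. Since $P_{V,u}\le MQ_V$ pointwise,

$$0\le D_V(u)\le\log M.\tag{1}$$

For an arbitrarily distributed $U$ we have the standard information radius bound

$$I(U;\mathbf Z)=\mathbb E\,D_V(U)-D(P_{\mathbf Z}\|Q_V)\le\mathbb E\,D_V(U).\tag{2}$$

## III. Main Results

Write

$$N_n=|\mathcal W_n|+|\mathcal V_n|,\qquad a=\limsup_{n\to\infty}\frac1n\log\log N_n.$$

**Theorem 1.**

1) *For every AVWC, with or without common randomness, $C_{a\text{-}str}=C_{m\text{-}mis}$. The common value is $0$ if the main channel is symmetrizable and there is no common randomness. In all other cases it is*

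$$R^*=\lim_{n\to\infty}\frac1n\max_{P_U,P_{\mathbf X|U}}\Big(\min_{q\in\mathcal P(\mathcal S)}I(U;\mathbf Y_q)-\max_{\mathbf s\in\mathcal S^n}I(U;\mathbf Z_{\mathbf s})\Big).$$

*Here $\mathcal P(\mathcal S)$ is the set of distributions on $\mathcal S$, and $\mathbf Y_q$ and $\mathbf Z_{\mathbf s}$ are the outputs of $(\sum_sq(s)W_s)^{\otimes n}$ and $V_{s_1}\otimes\dots\otimes V_{s_n}$ on input $\mathbf X$.*

2) *For every GAVWC with $a=0$, $C_{a\text{-}str}=C_{m\text{-}mis}$.*

The proof is in Appendix B. In [1], Part 2 carries the further hypothesis $\log\log v_n^{-1}=o(n)$, where $v_n$ is the smallest positive transition probability in $\mathcal V_n$. The next result contains [1, Theorems 2 and 3], again without that hypothesis.

**Theorem 2.** *Every GAVWC with $a<\infty$ satisfies*

$$C_{a\text{-}str}-a\le C_{m\text{-}mis}\le C_{a\text{-}str}.\tag{3}$$

*For each value $a\in(0,1]$, some GAVWC with that value has $C_{a\text{-}str}=1$ and $C_{m\text{-}mis}=1-a$.*

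Inequality (3) is obtained in the course of proving Theorem 1, and the examples are in Appendix C. Both theorems rest on the following statement about a single block length, proved in Appendix A.

**Lemma 1.** *Let $\mathcal W$ and $\mathcal V$ be finite nonempty sets of main and wiretap channels, and let $N=|\mathcal W|+|\mathcal V|$. For $M\ge2$ and $0<\eta\le1$, put*

$$K=\big\lceil\eta^{-2}(\log M)^3\log N\big\rceil,\qquad J=\lfloor M/K\rfloor,$$

*and suppose $K\le M$. Then for every code $\mathcal C$ with $M$ messages there is a code $\mathcal C'$ of the same length with $J$ messages such that, for all $W\in\mathcal W$ and $V\in\mathcal V$,*

$$e_{\max}(\mathcal C',W)\le2\bar e(\mathcal C,W)+\eta,\qquad L_{\max}(\mathcal C',V)\le2\bar L(\mathcal C,V)+\eta.\tag{4}$$

## IV. Concluding Remarks and Discussions

### A. Comparison with the earlier proof

In [1, Lemma 2] the groups are sampled independently with replacement, so they can intersect. The proof therefore uses three Chernoff estimates, for leakage, error and overlap. It selects the groups by induction, removes the overlaps, and corrects for the unequal sizes that result.

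A union bound, however, needs no independence *between* groups. Independence *within* each group suffices. Rotating the rows of an array provides it while keeping the columns disjoint.

The quantity $v_n$ enters [1] through the estimate $D_V(u)\le\log v_n^{-1}$, which does not hold in general. For the uncoded transmission in Appendix C, $v_n=1$ while $D_V(u)=n$ for $u\in\Theta$. Inequality (1) repairs this step and makes the hypothesis on $v_n$ unnecessary.

### B. Insights into cryptographic problems

**Remark 1 (an explicit code for AVWCs).** For an AVWC without common randomness, even Hoeffding's inequality can be avoided, by using the seed recycling of Bellare and Tessaro [12] with a shift as the seed.

Take a code with message set $\mathbb Z_M$ and $\bar e,\bar L\le\eta$ for all state sequences. To send $(m_1,\dots,m_t)$, draw $S$ uniformly from $\mathbb Z_M$ and transmit

$$(U_0,U_1,\dots,U_t)=(S,\ m_1+S,\ \dots,\ m_t+S)$$

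in $t+1$ independently encoded blocks. The receiver decodes each block and subtracts.

Whatever the message, each $U_i$ is uniform, so the error probability is at most $(t+1)\eta$. Let $V^{(i)}$ be the wiretap channel in block $i$. By data processing, (2) for the product code, and additivity of divergence, the leakage under any message distribution is at most

$$\sum_{i=0}^t\mathbb E\,D_{V^{(i)}}(U_i)\le(t+1)\eta.$$

The rate is multiplied by $t/(t+1)$, and other block lengths are reached by appending at most $t$ fixed letters. Letting first $\eta\to0$ and then $t\to\infty$ gives $C_{a\text{-}str}=C_{m\text{-}mis}$. This argument allows infinite state sets, but it needs the product structure and does not give Part 2 of Theorem 1.

**Remark 2 (the choice of metric).** Our theorems concern mutual-information security. In [1, Corollary 1] it is further stated that distinguishing security gives the same capacity for all GAVWCs. That statement requires a condition on how fast the distinguishing advantage vanishes.

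Indeed, let the main channel be noiseless on $\{0,1\}^n$. Let the only wiretap channel reveal the whole input with probability $n^{-1/2}$ and erase it otherwise. Uncoded transmission has rate 1, and the eavesdropper's output laws for any two messages are at total variation distance $n^{-1/2}$. On the other hand, Fano's inequality gives $I(U;\mathbf Z)=n^{-1/2}I(U;\mathbf X)\to\infty$ for uniform $U$ along any reliable sequence of codes of positive rate. Hence $C_{m\text{-}mis}=0$.

## Appendix A: Proof of Lemma 1

We use Hoeffding's inequality [13]: if $\bar X$ is the average of $K$ independent random variables with values in $[0,b]$, then

$$\Pr\{\bar X>\mathbb E\bar X+\eta\}\le e^{-2K\eta^2/b^2}.$$

*The shifts.* Label $KJ$ of the messages of $\mathcal C$ by the pairs $(k,i)\in[K]\times\mathbb Z_J$. Since $K\le M$, we have $KJ\ge M/2$. Let $S_1,\dots,S_K$ be independent and uniform on $\mathbb Z_J$.

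Let $f$ be one of the $N$ functions $e_W$, $D_V$, and let $\bar f$ be its average over all $M$ messages. By (1) and $M\ge2$, it takes values in $[0,\log M]$. For fixed $j\in\mathbb Z_J$, the variables $f(k,j+S_k)$, $k\in[K]$, are independent, and their average has expectation $\frac1{KJ}\sum_{k,i}f(k,i)\le2\bar f$. Therefore

$$\Pr\Big\{\frac1K\sum_{k=1}^Kf(k,j+S_k)>2\bar f+\eta\Big\}\le e^{-2\log M\log N}<\frac1{MN},$$

where the last step uses $2\log M\log N\ge\log(MN)>\ln(MN)$ for $M,N\ge2$. There are at most $MN$ pairs $(j,f)$. By the union bound, some shifts $s_1,\dots,s_K$ satisfy

$$\frac1K\sum_{k=1}^Kf(k,j+s_k)\le2\bar f+\eta\qquad\text{for all }j\text{ and }f.\tag{5}$$

*The code.* To send $j\in\mathbb Z_J$, the encoder of $\mathcal C'$ privately draws $k$ uniformly from $[K]$ and applies $\Phi$ to the old message $U=(k,j+s_k)$. If $\psi$ returns a labelled message $(k',i)$, the new decoder outputs $i-s_{k'}$. Otherwise it outputs $0$.

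The new decoder is correct whenever $\psi$ is, so (5) with $f=e_W$ gives the first bound in (4). Now let the new message $U'$ have any distribution. Since $U'\to U\to\mathbf Z$ is a Markov chain, (2) and (5) with $f=D_V$ give

$$I(U';\mathbf Z)\le I(U;\mathbf Z)\le\mathbb E\,D_V(U)\le2\bar L(\mathcal C,V)+\eta.\qquad\blacksquare$$

## Appendix B: Proof of Theorem 1

### A. Proof of Part 2

We prove (3) for every finite $a$; Part 2 is the case $a=0$. The upper bound is immediate from the definitions, and the lower bound is trivial if $C_{a\text{-}str}\le a$.

Otherwise, fix $a<R<C_{a\text{-}str}$ and $0<\eta\le1$. For all large $n$ there is a code with $M\ge2^{nR}$ messages and $\bar e,\bar L\le\eta$ on all channels. With $K$ as in Lemma 1,

$$\log\frac MK\ge\log M-3\log\log M-\log\log N_n-O(1)\ge n(R-a)-o(n),\tag{6}$$

because $x-3\log x$ is increasing for large $x$. In particular, $K\le M$ for large $n$. Lemma 1 then gives a code of rate at least $R-a-o(1)$ with $e_{\max},L_{\max}\le3\eta$ on all channels. As $\eta$ and $R$ were arbitrary, (3) follows.

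### B. Proof of Part 1

An AVWC has $N_n\le2|\mathcal S|^n$, so $a=0$, and Part 2 gives the equality without common randomness.

With common randomness, apply Lemma 1 to each code in the family. The new codes share the message set $\mathbb Z_J$, and (6) bounds their rate as before. Averaging (4) over $G$ bounds the error of every message, and $I(U';\mathbf Z\mid G)$ for every message distribution, by $3\eta$. So the equality holds in this case too.

It remains to quote the value of $C_{a\text{-}str}$. With common randomness it is $R^*$ [5, Theorem 6 and Remark 7]. Without common randomness it is $0$ if the main channel is symmetrizable, and otherwise it equals the value with common randomness [6]. $\blacksquare$

## Appendix C: Proof of Theorem 2

Inequality (3) was proved in Appendix B. For sharpness we use an erasure version of the example in [1].

Fix $a\in(0,1]$ and put $r=\lceil2^{na}/n^2\rceil$. The only main channel is the noiseless channel on $\{0,1\}^n$. For each $\Theta\subseteq\{0,1\}^n$ with $|\Theta|\le r$, there is a wiretap channel $V_\Theta$ that reveals inputs in $\Theta$ and erases all others. Since $2^r\le|\mathcal V_n|\le(2^n+1)^r$, we have $\frac1n\log\log N_n\to a$.

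Let $h$ be the binary entropy function. Uncoded transmission of a uniform message has no errors and leaks at most $H(\mathbf Z)\le h(p)+np$, where $p=|\Theta|2^{-n}\le n^{-2}+2^{-n}$. This tends to $0$ uniformly in $\Theta$. No rate above 1 is reliable, so $C_{a\text{-}str}=1$.

Now take a code with maximal error at most $1/4$ and $M>2^n/r$ messages. Some message $u_0$ has a decoding set $\Theta$ of size at most $r$. The channel input lies in $\Theta$ with probability at least $3/4$ under $u_0$, and at most $1/4$ under any other message $u_1$. By checking whether $V_\Theta$ erased, the eavesdropper tells $u_0$ from $u_1$ with error at most $1/4$. For $U$ uniform on $\{u_0,u_1\}$, Fano's inequality gives

$$I(U;\mathbf Z)\ge1-h(1/4)>0.$$

Codes with small $e_{\max}$ and $L_{\max}$ therefore have $M\le2^n/r\le n^22^{n(1-a)}$. Thus $C_{m\text{-}mis}\le1-a$, and (3) gives equality. $\blacksquare$
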